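# How Large Must the Core Be? Nearly Tight Bounds for Low-Rank Matrix Generators under Small-Set Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

A low-rank matrix generator such as CoreFlow projects its data onto shared row and column subspaces and models only the resulting core. Its squared Wasserstein error is at least the reconstruction loss of those subspaces. We ask how large a core a polynomial-time method needs to bring this loss within a factor $1+\varepsilon$ of the best loss at rank $R$. On an explicit training set, CoreFlow's subspace stage needs core dimension of order $R^2/\varepsilon^2$. We give a semidefinite method that needs only $O(R^2/\varepsilon)$ on every fully observed training set. This improves the rank in known bicriteria guarantees from $O(R/\varepsilon)$ to $O(R/\sqrt\varepsilon)$. We then prove a nearly matching lower bound, assuming the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For each small fixed $\varepsilon$, with $R$ part of the input, every polynomial-time method needs core dimension $\Omega(R^2/(\varepsilon\log^2(1/\varepsilon)))$ in the worst case. The bound holds for Gaussian data in CoreFlow's own model, and for training sets whose size depends only on $\varepsilon$.

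## 1 Introduction

Generative models for large matrices become cheaper when the samples lie near common row and column subspaces. CoreFlow, introduced by Wu, Zhu and Xie [1], uses this in two stages. Stage I fits orthonormal factors $(U,V)$ by a spectral (Tucker) initialization followed by gradient steps on Stiefel manifolds. Stage II trains a flow on the cores $U^\top MV$. The flow works in a dimension equal to the square of the chosen rank, so the rank governs its cost.

The end-to-end guarantee in [1, Theorem 4.7] has three terms: subspace error, flow error and noise. The first and third together bound the reconstruction error of Stage I, which no flow can reduce. When the data are exactly of rank $R$, Stage I has the correct global minimizers [1, Proposition 4.2]. When they are not, Stage I is a hard nonconvex problem, and the natural remedy is to run it at a larger rank $KR$. This multiplies the core dimension by $K^2$. We determine, up to a logarithm and under a standard complexity hypothesis, how much accuracy this can buy.

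Our *contributions* are: (i) *A lower bound for all efficient methods.* Under the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, polynomial time cannot guarantee relative excess loss $c/(K\log K)^2$ at rank $KR$, for any fixed integer $K\ge2$. The hard laws are statistically easy: a number of samples independent of $R$ and of the dimension determines nearly optimal rank-$R$ subspaces. (ii) *A nearly matching algorithm.* A semidefinite program attains relative excess loss $(K+\sqrt{K^2-1})^{-2}\approx1/(4K^2)$, up to solver tolerance. (iii) *A separation from Stage I.* The procedure of [1] can have relative excess loss $1/(3K)$. Thus its worst-case guarantee can be improved quadratically and, under the same hypotheses, by at most a further logarithmic factor.

### 1.1 Related Works

*Tucker approximation at a fixed rank.* The Stage-I objective is Tucker-2 approximation, also called generalized low-rank approximation of matrices [2]. The spectral initializer is the higher-order SVD, whose squared error is within a factor equal to the number of compressed modes [3]. Fahrbach and Ghadiri [4] show that this factor is attained, also after alternating refinement. Our example in Proposition 4.2 borrows their use of decoy directions. Improving the factor at unchanged rank is posed as a problem in [5]. We study enlarged rank instead.

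*Bicriteria approximation.* Song, Woodruff and Zhong [6] and Mahankali, Woodruff and Zhang [7] obtain relative error $1+\varepsilon$ by increasing the rank. The closest result is [7, Theorem 1], which gives rank $O(R/\varepsilon)$ for tensor trains of fixed order. Stage I is the order-three case, with the sample index as the middle mode. To our knowledge, no polynomial-time guarantee with rank sublinear in $1/\varepsilon$ was known for it, nor a lower bound on the exponent. The method of [7] is much faster than ours. Both papers also give algorithms at unchanged rank whose time is exponential in $R$, which is why $R$ must grow in our lower bound.

*Dense subgraphs and random tensor sums.* Our source of hardness is a theorem of Ghoshal and Lee [8]. Our relaxation is an operator analogue of Charikar's linear program for dense subgraphs [9]. It replaces the minimum of two numbers by the operator harmonic mean [10, 11]. The reduction to few samples uses a moment comparison due to Pisier [12]. Similar estimates for variance profiles appear in [13].

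## 2 Preliminaries

### 2.1 Small-set expansion and dense subgraphs

The Small-Set Expansion Hypothesis (SSEH) [14] states that for every $\eta>0$ there is $\delta>0$ for which the following two kinds of regular $n$-vertex graphs are NP-hard to distinguish. In the first, some set of $\delta n$ vertices sends at most an $\eta$ fraction of its edges outside. In the second, every such set sends at least a $1-\eta$ fraction outside.

We encode a hypergraph of arity $D$ by a nonnegative array $W$ on $[n]^D$ with total weight one. We write $w(S_1,\dots,S_D)$ for the weight of $S_1\times\dots\times S_D$. We use SSEH only through the following result.

**Theorem 2.1** (Ghoshal and Lee [8, Theorem 1.3]). *Assume SSEH. For each $D\ge2$ there are constants $a_D,b_D>0$ such that, for every fixed $\mu<2^{-D}$, it is NP-hard to distinguish*
$$\max_{|S|\le\mu n}w(S,\dots,S)\ge\frac{a_D\,\mu}{\log(1/\mu)}\qquad\text{from}\qquad\max_{|S|\le\mu n}w(S,\dots,S)\le b_D\,\mu^D .$$

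### 2.2 The operator harmonic mean

Let $X_j\succeq0$ act on $\mathbb R^{m_j}$ for $j\le D$. Let $\widetilde X_j$ act as $X_j$ on the $j$th factor of $\bigotimes_j\mathbb R^{m_j}$ and as the identity on the others. These operators commute. Put $h(x)=D/\sum_jx_j^{-1}$, with $h(x)=0$ if some $x_j=0$. For a symmetric operator $Z$, consider the condition
$$\Big\langle\sum_jz_j,\,Z\sum_jz_j\Big\rangle\le D\sum_j\langle z_j,\widetilde X_jz_j\rangle\qquad\text{for all vectors }z_1,\dots,z_D.\tag{1}$$
This is a linear matrix inequality in $(X_1,\dots,X_D,Z)$. The next lemma is a case of a classical variational formula [10, 11]. We include its proof.

**Lemma 2.2.** *If the $X_j$ are orthogonal projections, then $Z=\bigotimes_jX_j$ satisfies (1). In general, (1) implies $Z\preceq h(\widetilde X_1,\dots,\widetilde X_D)$.*

## 3 Algorithm

### 3.1 Settings and Goal

Let $M\sim p_M$ be a random $m_1\times m_2$ matrix with finite second moment, and let $\Sigma=\mathbb E[\mathrm{vec}(M)\mathrm{vec}(M)^\top]$, with rows stacked. For symmetric $X,Y$ define
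$$J(X,Y)=\mathbb E\,\mathrm{tr}(XMYM^\top)=\mathrm{tr}\big(\Sigma(X\otimes Y)\big).$$
For $U,V$ with orthonormal columns, put $P=UU^\top$ and $Q=VV^\top$. The reconstruction loss is
$$\mathcal L(U,V)=\mathbb E\|M-PMQ\|_F^2=\mathrm{tr}\,\Sigma-J(P,Q).$$
Let $\mathcal L_R^*$ be its minimum over pairs with $R$ columns each. When $p_M$ is the empirical law of a training set, $\mathcal L$ is the Stage-I objective of [1].

**Goal.** A *$(K,\varepsilon)$-solution* is a pair $(U,V)$ with at most $KR$ columns each and $\mathcal L(U,V)\le(1+\varepsilon)\mathcal L_R^*$. For given $\varepsilon$, we seek the least $K$ for which such a pair can be found in polynomial time. The parameters $K$ and $\varepsilon$ are fixed, while $R,m_1,m_2$ belong to the input.

**Notation.** We write $C_L=\mathbb E[MM^\top]$ and $C_R=\mathbb E[M^\top M]$. The rank-$r$ Tucker initializer consists of their top $r$ eigenvectors, or all eigenvectors if there are fewer than $r$. Hats on $\Sigma,J,\mathcal L$ denote empirical versions, and logarithms are natural. Numerical inputs, including Gaussian samples, are given to polynomially many bits.

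### 3.2 Relaxing and rounding the two subspaces

The Tucker initializer uses only $C_L$ and $C_R$. It therefore cannot tell whether the energy of a row direction lies in the column directions that are kept. The following relaxation couples the two sides.

**Algorithm 1.** *Input:* $\Sigma$, integers $R'\ge R$, and a tolerance $\eta>0$. Put $K=R'/R$.

1. Find a feasible point within $\eta$ of the maximum of $\mathrm{tr}(\Sigma Z)$, subject to
$$0\preceq X\preceq I,\quad0\preceq Y\preceq I,\quad\mathrm{tr}\,X\le R,\quad\mathrm{tr}\,Y\le R,\quad Z\succeq0,$$
$$\begin{pmatrix}Z&Z\\Z&Z\end{pmatrix}\preceq2\begin{pmatrix}X\otimes I&0\\0&I\otimes Y\end{pmatrix}.$$
2. Form $X'$ and $Y'$ by replacing each eigenvalue $x$ of $X$ and $Y$ with $\min(1,Kx)$.
3. Let $U$ consist of the top $R'$ eigenvectors of $\mathbb E[MY'M^\top]$.
4. Let $V$ consist of the top $R'$ eigenvectors of $\mathbb E[M^\top UU^\top M]$. Return $(U,V)$.

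The block constraint is (1) with $D=2$. Stage II is unchanged.

## 4 Theoretical Properties

All proofs are in Appendix A. We first record why the reconstruction loss limits generation.

**Proposition 4.1** (The floor set by Stage I). *Let $p_S$ be the law of $U^\top MV$. Let $\hat S\sim\nu$ have finite second moment, and let $\hat p_M$ be the law of $U\hat SV^\top$. Then*
$$W_2^2(p_M,\hat p_M)=\mathcal L(U,V)+W_2^2(p_S,\nu).$$

In particular, $\mathcal L_R^*$ is the least squared Wasserstein error of any generator of this form with an $R\times R$ core. Next we determine the worst-case behavior of the existing Stage I.

**Proposition 4.2** (Stage I of CoreFlow). *Let $K\ge2$ and $R\ge1$ be integers.*

*(i) For every law, the rank-$KR$ Tucker initializer satisfies $\mathcal L\le\big(1+\frac2{K-1}\big)\mathcal L_R^*$.*

*(ii) There is a finite training set on which this initializer satisfies $\mathcal L\ge\big(1+\frac1{3K}\big)\mathcal L_R^*>0$. Its subspaces are a strict local minimizer. Stage I of [1, Algorithm 1] never changes them, for any step sizes and mini-batches.*

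The relaxation replaces $1/K$ by $1/K^2$.

**Theorem 4.3** (Upper bound). *For every $\Sigma$, Algorithm 1 returns $(U,V)$ with at most $R'=KR$ columns each and*
$$\mathcal L(U,V)\le\alpha(K)\,(\mathcal L_R^*+\eta),\qquad\alpha(K)=1+\frac1{\big(K+\sqrt{K^2-1}\big)^2}.$$
*Its running time is polynomial in the input length and $\log(1/\eta)$. Consequently, for fixed $\varepsilon\in(0,1)$, loss at most $(1+\varepsilon)\mathcal L_R^*$ is attainable in polynomial time at rank $\lceil R/\sqrt\varepsilon\rceil$.*

**Remark 4.4** (Constants and sampling). We have $\alpha(1)=2$, $\alpha(2)<1.072$ and $\alpha(5.05)=1.01$. For a guarantee of one percent, Proposition 4.2 rules out every integer $K$ from $2$ to $33$ for the original Stage I.

Suppose Algorithm 1 is run on the second moments of $N$ independent samples. For projections of rank at most $R'$ we have $|\hat J-J|\le R'\|\hat\Sigma-\Sigma\|_F$. Also $\mathbb E\,\mathrm{tr}\,\hat\Sigma=\mathrm{tr}\,\Sigma$ and $\mathbb E\hat{\mathcal L}_R^*\le\mathcal L_R^*$. Hence the expected population loss is at most
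$$\alpha(K)(\mathcal L_R^*+\eta)+R'\sqrt{\mathbb E\|M\|_F^4/N}.$$

We now turn to the lower bound.

**Assumption 4.5.** SSEH holds, and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

The data model of [1, Assumption 4.1] is $M=U_0S_0V_0^\top+E$. Here $U_0,V_0$ are fixed and have $R$ orthonormal columns, $\mathbb E[S_0S_0^\top]$ and $\mathbb E[S_0^\top S_0]$ are positive definite, $\mathbb E[E\mid S_0]=0$, and second moments are finite.

**Theorem 4.6** (Lower bound). *Let Assumption 4.5 hold. There are absolute constants $c,C>0$ with the following property. Fix an integer $K\ge2$ and*
$$0<\varepsilon\le\frac c{(K\log K)^2},\qquad N=\lceil CK^2/\varepsilon^2\rceil .$$
*There is a family of pairs $(p_M,R)$ in which each $p_M$ is centered Gaussian with independent entries and satisfies the model above with $\mathcal L(U_0,V_0)=\mathcal L_R^*$, such that:*

*(i) No randomized polynomial-time algorithm, given $R$, $\Sigma$ and access to samples, finds a $(K,\varepsilon)$-solution with probability at least $2/3$ for every member of the family.*

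*(ii) No randomized polynomial-time algorithm, given $R$ and $N$ training matrices, finds a $(K,\varepsilon)$-solution for the training loss with probability at least $2/3$ on every input.*

*(iii) For every member, with probability at least $0.9$ over $N$ independent samples, every rank-$R$ minimizer of the training loss is a $(1,\varepsilon)$-solution for $p_M$.*

**Remark 4.7** (The required core dimension). Inverting the relation between $K$ and $\varepsilon$ gives the following worst-case core dimensions for small fixed $\varepsilon$.

| Method | Core dimension for loss $(1+\varepsilon)\mathcal L_R^*$ |
|---|---|
| Stage I of [1] | $\Omega(R^2/\varepsilon^2)$ |
| Algorithm 1 | $O(R^2/\varepsilon)$ |
| Any polynomial-time method, under Assumption 4.5 | $\Omega\big(R^2/(\varepsilon\log^2(1/\varepsilon))\big)$ |

By Proposition 4.1, the lower bounds also apply to squared Wasserstein error, however the core is modeled. Part (iii) shows that the obstruction in Theorem 4.6 is computational, since $N$ depends on neither $R$ nor the matrix size.

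The exponent $1/2$ reflects the two compressed modes. For samples that are $D$-way arrays, define $J=\mathrm{tr}(\Sigma\bigotimes_jP_j)$ and $\mathcal L=\mathrm{tr}\,\Sigma-J$, with one projection per mode. Define $\mathcal L_R^*$ and $(K,\varepsilon)$-solutions as before.

**Theorem 4.8** (Array-valued data). *Fix $D\ge2$, and suppose that $R$ and $\Sigma$ are given.*

*(i) For each integer $K\ge2D$, a polynomial-time algorithm attains $\mathcal L\le\big(1+2(D/K)^{D/(D-1)}\big)(\mathcal L_R^*+\eta)$ at rank $KR$, for tolerance $\eta>0$.*

*(ii) Under Assumption 4.5 there is $c_D>0$ such that, for every integer $K\ge2$, no randomized polynomial-time algorithm finds a $\big(K,\,c_D(K\log K)^{-D/(D-1)}\big)$-solution with probability at least $2/3$ on every input.*

Under Assumption 4.5, the optimal rank is therefore $R\,\varepsilon^{-(1-1/D)}$, up to a factor $O_D(\log(1/\varepsilon))$.

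## 5 Conclusions

We studied how much a low-rank generator must enlarge its core to compete with the best rank-$R$ subspaces. CoreFlow's Stage I can need rank of order $R/\varepsilon$, while a convex relaxation needs only $R/\sqrt\varepsilon$. Under Assumption 4.5 the exponent $1/2$ cannot be lowered, even when the number of training matrices is bounded in terms of $\varepsilon$.

Several limitations remain. The bounds on the rank differ by one factor of $\log(1/\varepsilon)$, and we do not know which is sharp. The lower bound is conditional and concerns worst-case inputs. Algorithm 1 assumes complete observations and has a semidefinite variable of order $m_1m_2$. We have not tested it numerically, and a fast method with the same guarantee would be valuable.

## References

1. D. Wu, L. Zhu and Y. Xie. CoreFlow: Low-rank matrix generative models. arXiv:2604.24959, 2026.
2. J. Ye. Generalized low rank approximations of matrices. *Machine Learning*, 2005.
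3. L. De Lathauwer, B. De Moor and J. Vandewalle. A multilinear singular value decomposition. *SIAM J. Matrix Anal. Appl.*, 2000.
4. M. Fahrbach and M. Ghadiri. A tight lower bound for the approximation guarantee of higher-order singular value decomposition. arXiv:2508.06693, 2025.
5. N. Amsel et al. Linear systems and eigenvalue problems: Open questions from a Simons workshop. arXiv:2602.05394, 2026.
6. Z. Song, D. P. Woodruff and P. Zhong. Relative error tensor low rank approximation. *SODA*, 2019.
7. A. V. Mahankali, D. P. Woodruff and Z. Zhang. Near-linear time and fixed-parameter tractable algorithms for tensor decompositions. arXiv:2207.07417.
8. S. Ghoshal and E. Lee. A characterization of approximability for biased CSPs. *STOC*, 2022. arXiv:2201.04617.
9. M. Charikar. Greedy approximation algorithms for finding dense components in a graph. *APPROX*, 2000.
10. W. N. Anderson and R. J. Duffin. Series and parallel addition of matrices. *J. Math. Anal. Appl.*, 1969.
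11. T. Ando. Concavity of certain maps on positive definite matrices and applications to Hadamard products. *Linear Algebra Appl.*, 1979.
12. G. Pisier. Random matrices and subexponential operator spaces. *Israel J. Math.*, 2014.
13. C. Lancien and P. Youssef. A note on quantum expanders. Preprint, 2023.
14. P. Raghavendra and D. Steurer. Graph expansion and the unique games conjecture. *STOC*, 2010.
15. A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 2016.

## A Proofs

We use the following observation several times. If $\Sigma$ is diagonal with entries $\Omega_{i_1\dots i_D}$, then
$$J(P_1,\dots,P_D)=\sum_{i_1,\dots,i_D}\Omega_{i_1\dots i_D}\prod_j(P_j)_{i_ji_j}.\tag{2}$$
The diagonal of a projection of rank at most $r$ has entries in $[0,1]$ and sum at most $r$. A multilinear form with nonnegative coefficients is maximized over such vectors at indicators of $r$-element sets. This follows by optimizing one argument at a time. Thus coordinate subspaces are optimal when $\Sigma$ is diagonal.

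**Proof of Lemma 2.2.** For projections, $0\preceq Z\preceq\widetilde X_j$ for every $j$. Cauchy–Schwarz bounds the left side of (1) by $D\sum_j\langle z_j,Zz_j\rangle$, which gives the first claim.

For the second, take any vector $z$ and work in a common orthonormal eigenbasis of the $\widetilde X_j$. Consider one coordinate, with eigenvalues $x=(x_1,\dots,x_D)$. If all are positive, assign the fraction $h(x)/(Dx_j)$ of this coordinate of $z$ to $z_j$. The fractions sum to one, and
$$D\sum_jx_j\Big(\frac{h(x)}{Dx_j}\Big)^2=h(x).$$
Otherwise, assign the whole coordinate to one $z_j$ with $x_j=0$. Then $\sum_jz_j=z$, and the right side of (1) equals $\langle z,h(\widetilde X_1,\dots,\widetilde X_D)z\rangle$. ∎

**Proof of Proposition 4.1.** By orthogonality,
$$\|M-U\hat SV^\top\|_F^2=\|M-PMQ\|_F^2+\|U^\top MV-\hat S\|_F^2.$$
Every coupling of $p_M$ and $\hat p_M$ induces a coupling of $p_S$ and $\nu$. Conversely, every coupling of the cores lifts by drawing $M$ conditionally on $U^\top MV$. Take expectations and infima. ∎

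**Proof of Proposition 4.2.** *(i)* Let $(P,Q)$ be the initializer, let $(P_*,Q_*)$ be optimal at rank $R$, and put $R'=KR$. Write $\mathbb E[MQ_*M^\top]=GG^\top\preceq C_L$. Then $J(P_*,Q_*)$ is at most the sum of the $R$ largest eigenvalues of
$$G^\top G=G^\top PG+G^\top(I-P)G.$$
This sum is at most $\mathrm{tr}(G^\top PG)+R\|(I-P)GG^\top(I-P)\|$. Therefore
$$J(P_*,Q_*)\le J(P,Q_*)+R\lambda_{R'+1}(C_L).$$
The same argument, applied to $\mathbb E[M^\top PM]\preceq C_R$, gives $J(P,Q_*)\le J(P,Q)+R\lambda_{R'+1}(C_R)$. Finally,
$$\mathcal L_R^*\ge\mathbb E\|(I-P_*)M\|_F^2\ge\sum_{i>R}\lambda_i(C_L)\ge(K-1)R\,\lambda_{R'+1}(C_L),$$
and likewise for $C_R$. This proves (i).

*(ii)* Put $\theta=1/(4K)$. Index both rows and columns by disjoint sets $B,A,F$ of sizes $R$, $KR$ and $f=8K^2R$. Define
$$\Omega_{ii}=1\ \ (i\in B),\qquad\Omega_{ii}=\theta\ \ (i\in A),\qquad\Omega_{ij}=\Omega_{ji}=1/f\ \ (i\in A,\ j\in F),$$
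with all other entries zero. For each nonzero $\Omega_{ij}$, include one multiple of $e_ie_j^\top$ in the training set. Scale these matrices so that $\Sigma=\mathrm{diag}(\Omega)$.

Then $C_L=C_R$ is diagonal, with entries $1$ on $B$, $1+\theta$ on $A$, and $\theta/2$ on $F$. The initializer selects $A$ on both sides and has loss $(2K+1)R$. Selecting $B$ gives loss $(2K+\frac14)R$. Since $C_L$ has rank greater than $R$, we have $\mathcal L_R^*>0$. The ratio of the two losses is
$$1+\frac3{8K+1}\ge1+\frac1{3K}.$$

The loss of each training matrix has the form $\mathrm{const}\cdot(1-P_{ii}Q_{jj})$. At a coordinate projection, every diagonal entry is at its minimum $0$ or its maximum $1$. Its differential along the manifold therefore vanishes. So every mini-batch Riemannian gradient is zero, and the retraction leaves the subspaces unchanged.

For local minimality, let $P,Q$ have rank $KR$, with diagonals $1_A+u$ and $1_A+v$. Put $s=\frac12\|P-P_A\|_F^2$ and $t=\frac12\|Q-P_A\|_F^2$. The entries of $u$ are nonpositive with sum $-s$ on $A$, and nonnegative with sum $s$ outside $A$. The same holds for $v$ and $t$. The vector $\Omega1_A$ equals $\theta$ on $A$ and is at most $\theta/2$ elsewhere. Since $\max\Omega_{ij}\le1$, equation (2) gives
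$$J(P,Q)-J(P_A,P_A)\le-\tfrac\theta2(s+t)+4st.$$
This is negative when $0<s+t<\theta/2$. ∎

**Proof of Theorem 4.3.** Put $\beta=K-\sqrt{K^2-1}$ and $\alpha=\alpha(K)$. Then $\alpha=1+\beta^2=2K\beta$, so for every real $s$,
$$\alpha(1-s)-(1-K^2s^2)=(Ks-\beta)^2\ge0.\tag{3}$$
We claim that, for $x,y\in[0,1]$,
$$1-\min(1,Kx)\min(1,Ky)\le\alpha\big(1-h(x,y)\big).\tag{4}$$
By symmetry assume $x\ge y$. There are three cases.

- If $Ky\ge1$, the left side is zero.
- If $Kx\le1$, apply (3) with $s=\sqrt{xy}$ and use $h(x,y)\le\sqrt{xy}$.
- If $Ky<1<Kx$, then (3) gives $(1-Ky)(1+y)\le1-K^2y^2\le\alpha(1-y)$. Hence
$$1-Ky\le\alpha\,\frac{1-y}{1+y}=\alpha\big(1-h(1,y)\big)\le\alpha\big(1-h(x,y)\big).$$

Apply (4) in a common eigenbasis of $X\otimes I$ and $I\otimes Y$, and then use Lemma 2.2:
$$I-X'\otimes Y'\preceq\alpha\big(I-h(X\otimes I,I\otimes Y)\big)\preceq\alpha(I-Z).$$
By the same lemma, an optimal rank-$R$ pair of projections gives a feasible point of the program. Thus $\mathrm{tr}(\Sigma(I-Z))\le\mathcal L_R^*+\eta$, and
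$$\mathrm{tr}\,\Sigma-J(X',Y')\le\alpha(\mathcal L_R^*+\eta).$$

Both $X'$ and $Y'$ lie between $0$ and $I$ and have trace at most $R'$. Over this set, a linear functional with positive semidefinite coefficient matrix is maximized by the projection onto its top $R'$ eigenvectors. Steps 3 and 4 therefore give
$$J(UU^\top,VV^\top)\ge J(UU^\top,Y')\ge J(X',Y').$$
This proves the loss bound.

The feasible set is bounded, since Lemma 2.2 gives $Z\preceq I$. Suitable inverse-polynomial multiples of the identities form a strictly feasible point. The ellipsoid method therefore performs Step 1 in polynomial time, and the other steps are eigendecompositions.

To remove the additive tolerance, let $t=\sum_{i>R}(\lambda_i(C_L)+\lambda_i(C_R))$. The proof of Proposition 4.2(i) gives $t\le2\mathcal L_R^*$. If $t=0$, the rank-$R$ initializer has zero loss. Otherwise $\log(1/t)$ is polynomially bounded for rational input, and we take $\eta$ to be a small constant multiple of $t$. Since $\alpha$ is decreasing and $\alpha(\varepsilon^{-1/2})<1+\varepsilon$, the last assertion follows. ∎

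The lower bounds need two lemmas. The first extends the gap in Theorem 2.1 to larger sets.

**Lemma A.1.** *Assume SSEH and fix $D\ge2$. There is $c'_D>0$ such that for every integer $K\ge2$ there are $\mu,\gamma\in(0,1)$ with*
$$\gamma\ge c'_D(K\log K)^{-D/(D-1)},\qquad(K\mu)^D\le\gamma/100,$$
*for which the following cases are NP-hard to distinguish, where $k=\lfloor\mu n\rfloor$.*

- *YES: $w(S,\dots,S)\ge\gamma$ for some $S$ with $|S|=k$.*
- *NO: $w(S_1,\dots,S_D)\le\gamma/100$ whenever all $|S_j|\le Kk$.*

**Proof.** We may assume $b_D\ge1\ge a_D$. For a small constant $a\in(0,2^{-D})$, set
$$\mu=a\,(K^D\log K)^{-1/(D-1)},\qquad\gamma=\frac{a_D\,\mu}{\log(1/\mu)}.$$
Then $\mu<2^{-D}$ and $\log(1/\mu)\le(3+2\log(1/a))\log K$. This gives the lower bound on $\gamma$, once $a$ is fixed. The YES case is that of Theorem 2.1. We may assume $k\ge2D$, since otherwise $n$ is bounded.

In the NO case, enlarge $\bigcup_jS_j$ if necessary to a set $S$ of size $s$ with $k\le s\le DKk$. A uniformly random $k$-subset of $S$ contains any prescribed set of at most $D$ elements of $S$ with probability at least $(k/(2s))^D$. Therefore
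$$w(S_1,\dots,S_D)\le w(S,\dots,S)\le b_D(2DK\mu)^D=b_D(2D)^Da^{D-1}\frac\mu{\log K}.$$
Since $a^{D-1}\log(1/a)\to0$ as $a\to0$, the right side is at most $\gamma/100$ for a small $a$ depending only on $D$. The bound on $(K\mu)^D$ follows as well. ∎

**Lemma A.2.** *Let $M$ be $m\times m$, $m\ge2$, with independent centered Gaussian entries. Suppose that the variances in each row and column sum to at most $\sigma^2$, and that each is at most $\sigma^2/\log m$. For independent copies $M_1,\dots,M_N$ and an absolute constant $C_1$,*
$$\mathbb E\Big\|\frac1N\sum_aM_a\otimes M_a-\mathbb E[M\otimes M]\Big\|\le\frac{C_1\sigma^2}{\sqrt N},$$
*where $\|\cdot\|$ is the operator norm.*

**Proof.** Let $\sigma_*^2$ be the largest variance. By [15, Theorem 3.1], $\mathbb E\|M\|\le C_2(\sigma+\sigma_*\sqrt{\log m})$ for an absolute constant $C_2$. The norm is a $\sigma_*$-Lipschitz function of the standardized entries. With $p=\lceil\log m\rceil$, Gaussian concentration gives $\mathbb E\|M\|^{2p}\le(C_3\sigma)^{2p}$. Hence
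$$\kappa:=\mathbb E\,\mathrm{tr}(MM^\top)^p\le m(C_3\sigma)^{2p}.$$

Take further independent copies $M'_a$, and put $A_a=(M_a+M'_a)/\sqrt2$ and $B_a=(M_a-M'_a)/\sqrt2$. These are all independent copies of $M$, and
$$M_a\otimes M_a-M'_a\otimes M'_a=A_a\otimes B_a+B_a\otimes A_a.$$
By Jensen's inequality, the expectation in the lemma is at most $\frac2N\mathbb E\|G\|$, where $G=\sum_aA_a\otimes B_a$.

For a word $\mathbf a\in[N]^{2p}$, let
$$t(\mathbf a)=\mathbb E\,\mathrm{tr}\big(A_{a_1}A_{a_2}^\top\cdots A_{a_{2p-1}}A_{a_{2p}}^\top\big).$$
Every monomial in independent centered Gaussians has nonnegative expectation, so $t(\mathbf a)\ge0$. Hölder's inequality, for Schatten norms and then for expectations, gives $t(\mathbf a)\le\kappa$. Since $\sum_aA_a$ has the law of $\sqrt NM$, we have $\sum_{\mathbf a}t(\mathbf a)=N^p\kappa$. Therefore
$$\mathbb E\|G\|^{2p}\le\mathbb E\,\mathrm{tr}(GG^\top)^p=\sum_{\mathbf a}t(\mathbf a)^2\le N^p\kappa^2.$$
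It follows that $\mathbb E\|G\|\le\sqrt N\,m^{1/p}(C_3\sigma)^2\le eC_3^2\sigma^2\sqrt N$. ∎

**Proof of Theorem 4.6.** Apply Lemma A.1 with $D=2$, and take $c=c'_2/200$, so that $\varepsilon\le\gamma/200$. Symmetrizing $W$ preserves both cases of the lemma. We assume $k\ge4$.

*Step 1: removing heavy rows.* Let $H$ be the set of indices whose row sum in $W$ exceeds $1/k$. Then $|H|<k$. Compute $\max_{|S|\le k}w(H,S)$ by sorting. If it exceeds $\gamma/4$, answer YES, since this cannot happen in the NO case.

Otherwise, obtain $W'$ by setting the rows and columns in $H$ to zero. Its row and column sums are at most $1/k$. In the YES case, the witness $S$ keeps weight at least $\gamma-2w(H,S)\ge\gamma/2$.

*Step 2: the Gaussian law.* Put $m=n^2$ and $R=kn$, and index rows and columns by $[n]\times[n]$. Let $M$ have independent centered Gaussian entries with variances
$$\Omega_{(i,s),(j,t)}=\frac1{n^2}\Big(W'_{ij}+\frac1{n^2}\Big).$$
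These pairs $(p_M,R)$ form the family. We have $\mathrm{tr}\,\Sigma\le2$. The row and column sums of $\Omega$ are at most $\sigma^2:=2/R$, and its entries are at most $\sigma^2/n\le\sigma^2/\log m$.

By (2), the minimum $\mathcal L_R^*$ is attained at coordinate subspaces $(U_0,V_0)$. Let $S_0$ be the corresponding block of $M$ and let $E$ be the rest. They are independent and centered, and all variances are positive. So the model of [1] holds.

For projections $P,Q$ of rank at most $KR$, let $p_i=\frac1n\sum_sP_{(i,s),(i,s)}$, and define $q_j$ likewise. These numbers lie in $[0,1]$, and each of the two vectors has sum at most $Kk$. By (2),
$$J(P,Q)=\sum_{i,j}\Big(W'_{ij}+\frac1{n^2}\Big)p_iq_j .$$
Write $J_R^*=\mathrm{tr}\,\Sigma-\mathcal L_R^*$. We obtain three facts.

- In the NO case, $J(P,Q)\le\gamma/100+(K\mu)^2\le\gamma/50$ for all such $P,Q$.
- In the YES case, selecting $S\times[n]$ on both sides gives $J_R^*\ge\gamma/2$.
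- In every case, the uniform part of $\Omega$ gives $\mathcal L_R^*\ge1-\mu^2\ge1/2$.

The decision rule will be to run the presumed algorithm, evaluate $J$ at its output, and answer YES if the output has the permitted rank and $J>\gamma/4$. This rule never accepts a NO instance.

*Step 3: proof of (i).* The reduction knows $\Sigma$ and can generate samples. In the YES case, a $(K,\varepsilon)$-solution satisfies
$$J\ge J_R^*-\varepsilon\mathcal L_R^*\ge\gamma/2-2\varepsilon>\gamma/4.$$
So an algorithm as in (i) would solve an NP-hard problem in randomized polynomial time.

*Step 4: proof of (iii).* Draw $N$ samples, and let $\Delta$ be the supremum of $|\hat J(P,Q)-J(P,Q)|$ over projections of rank at most $KR$. We have
$$\mathrm{tr}(PMQM^\top)=\big\langle\mathrm{vec}\,P,\,(M\otimes M)\,\mathrm{vec}\,Q\big\rangle,\qquad\|P\|_F\|Q\|_F\le KR.$$
Lemma A.2 therefore gives
$$\mathbb E\Delta\le\frac{KR\,C_1\sigma^2}{\sqrt N}=\frac{2C_1K}{\sqrt N}\le\frac\varepsilon{80}$$
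for $C=(160C_1)^2$. Also $\mathbb E\,\mathrm{tr}\,\hat\Sigma\le2$. By Markov's inequality, with probability at least $0.9$,
$$\Delta\le\varepsilon/4\qquad\text{and}\qquad\mathrm{tr}\,\hat\Sigma\le40.\tag{5}$$
A rank-$R$ minimizer of $\hat{\mathcal L}$ maximizes $\hat J$. On the event (5), its population loss is at most $\mathcal L_R^*+2\Delta\le(1+\varepsilon)\mathcal L_R^*$.

*Step 5: proof of (ii).* Give these $N$ samples to the presumed algorithm. A $(K,\varepsilon)$-solution for the training loss satisfies $\hat J\ge\hat J_R^*-\varepsilon\,\mathrm{tr}\,\hat\Sigma$. In the YES case, on the event (5), it follows that
$$J\ge J_R^*-2\Delta-40\varepsilon\ge\frac\gamma2-\frac{40.5\,\gamma}{200}>0.29\,\gamma.$$
The margin over $\gamma/4$ absorbs the rounding of the samples. The rule accepts YES instances with probability at least $0.9\cdot\frac23$, and it never accepts NO instances. Repetition gives a contradiction to Assumption 4.5. ∎

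**Proof of Theorem 4.8.** *(i)* Use Algorithm 1 with variables $X_1,\dots,X_D,Z$ and constraint (1). Scale each $X_j$ as in Step 2, and replace the scaled matrices one at a time by optimal rank-$KR$ projections. The proof of Theorem 4.3 applies once (4) is replaced by
$$1-\prod_j\min(1,Kx_j)\le\big(1+2\lambda^{-D/(D-1)}\big)(1-h),\qquad\lambda=K/D\ge2,\quad h=h(x),$$
for $x\in[0,1]^D$.

To prove this, note that $h\le Dx_j$ for every $j$. The product is therefore at least $\min(1,\lambda h)^D$. If $\lambda h\ge1$, the left side is zero. Otherwise $h<1/2$, and the left side is at most
$$(1-h)+\big(h-(\lambda h)^D\big).$$
The last bracket is nonpositive when $h\ge\lambda^{-D/(D-1)}$, and is at most $h$ otherwise. In both cases it is at most $\lambda^{-D/(D-1)}\le2\lambda^{-D/(D-1)}(1-h)$.

*(ii)* Take an instance from Lemma A.1, and set $\Sigma=\mathrm{diag}(W)$, $R=k$ and $c_D=c'_D/2$. Then $\mathrm{tr}\,\Sigma=1$, and the permitted relative excess loss is at most $\gamma/2$. In the YES case, a solution has $J\ge\gamma/2$. In the NO case, (2) shows that all projections of rank at most $KR$ have $J\le\gamma/100$. Evaluating $J$ at the output distinguishes the two cases, contrary to Assumption 4.5. ∎
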